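\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Athena}{\textsc{Athena}\xspace}
\newcommand{\Minerva}{\textsc{Minerva}\xspace}
\newcommand{\Bravo}{\textsc{Bravo}\xspace}
\newcommand{\Providence}{\textsc{Providence}\xspace}

\begin{document}
\title{The \Athena Class of Audits Is Risk-Limiting:\\ A Proof Without Monotone Tail Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ballot polling audits \Minerva and \Athena draw ballots in rounds and stop when a ratio of tail probabilities is large. Zag\'{o}rski, McClearn, Morin, McBurnett and Vora proved that, for a round schedule fixed in advance, these audits are risk-limiting and at least as efficient as {\em end-of-round} \Bravo. Their proof first shows, by an induction that follows two distributions through successive convolutions, that the tail ratio is monotone in the number of winner ballots.

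We show that this step can be dropped. The tallies at which the audit stops fall into runs of consecutive integers, and the risk of a run is bounded by subtracting the test that fails just above it from the test that succeeds at its lower end. The proof takes a few lines, has no lemmas, and uses no property of the two distributions. The efficiency result follows from one further identity.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The \Bravo audit \cite{bravo} is an instance of Wald's {\em sequential probability ratio test} \cite{wald}: it confirms an election outcome when the likelihood ratio of the sample reaches $1/\alpha$, where $\alpha$ is the risk limit. The \Minerva and \Athena audits of Zag\'{o}rski {\em et al.} \cite{athena,minerva} use a ratio of tails instead, and need considerably fewer ballots when rounds are large. This paper gives a simpler proof of the main result of \cite{athena}: that these audits are risk-limiting, and at least as efficient as \Bravo tested at the end of each round.

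\subsection{Problem}
To bound the total risk by $\alpha$, it is enough to bound the risk of each round by $\alpha$ times its stopping probability. The stopping rule supplies an inequality of this form, but for {\em tails}, whereas we need it for the {\em set of tallies at which the audit stops}. The work in the existing proof goes into showing that this set is itself a tail. We obtain the inequality without determining the shape of the set.

\subsection{Our Contributions}
\begin{enumerate}
\item We prove that \Minerva and \Athena are risk-limiting \cite[Theorems 3 and 4]{athena} directly from their definition, for all parameter values and every pre-determined round schedule. The proof does not use, or re-derive, the likelihood ratio of the surviving samples, the monotonicity of the tail ratio, or the existence of a stopping threshold.
\item We prove the efficiency result \cite[Theorem 6]{athena} by looking at one ballot sequence at a time, so that no convolution appears there either.
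\item We observe that the same risk argument applies to any two sampling distributions, and to the later \Providence audit \cite{providence}. We also check that, in the model of \cite{athena}, the bound for a tie carries over to every incorrect outcome.
\end{enumerate}

\subsection{Organization}
The model and earlier work are in Section \ref{sec:model}. Section \ref{sec:problem} illustrates the difficulty and our way around it. The audits are defined in Section \ref{sec:audits}, the results are stated in Section \ref{sec:theorems}, and closing remarks are in Section \ref{sec:conc}. The Appendix contains the proofs; the main one is Appendix \ref{app:risk}.

\section{The Model}
\label{sec:model}
We use the model of \cite{athena}. There are two candidates, and ballots are sampled uniformly with replacement. The {\em round schedule} is a finite or infinite sequence $0<n_1<n_2<\cdots$, fixed before sampling starts. After round $j$ the sample has $n_j$ ballots, of which $K_j$ are for the announced winner. We call $K_j$ the {\em tally}. The hypotheses are:
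\begin{description}
\item $H_0$: the election is tied, so each draw is a winner ballot with probability $\frac12$.
\item $H_a$: each draw is a winner ballot with the announced probability $p>\frac12$.
\end{description}
We write $P_0$ and $P_a$ for the corresponding probabilities. An audit {\em stops} when it declares the outcome correct.

\begin{definition}[$\alpha$-RLA, as in \cite{athena}]
For $0<\alpha<1$, an audit is a risk-limiting audit with risk limit $\alpha$ if $P_0[\text{the audit stops}]\le\alpha$.
\end{definition}

\begin{definition}[End-of-round \Bravo]
For $0\le k\le n_j$ let
\[ \sigma_j(k)=2^{n_j}p^k(1-p)^{n_j-k}. \]
End-of-round \Bravo stops in the first round $j$ for which $\sigma_j(K_j)\ge 1/\alpha$.
\end{definition}
Since $p>1-p$, the function $\sigma_j$ is nondecreasing.

\subsection{Related Work}
The closest work is the original proof \cite{athena}. Its Theorems 1 and 2 establish three statements by a joint induction on the rounds, using convolution and three auxiliary lemmas: the tally of the surviving samples has likelihood ratio $\sigma_j$; the tail ratio is therefore monotone; and the stopping condition therefore has the form $K_j\ge k_{min,j}$. The bound for one round is read off at $k_{min,j}$ and summed over the rounds. We keep that final summation, which goes back to Wald \cite{wald}, and replace what precedes it.

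Broadrick, Vora and Zag\'{o}rski \cite{providence} introduce \Providence, a tail-ratio audit whose round sizes may depend on the sample. Their risk proof also passes through a threshold $k_{min,j}$. Fischer and Ramdas \cite{overshoot} improve Wald's test by boosting a test supermartingale, which gives a different stopping rule. We know of no earlier proof for \Minerva or \Athena that avoids the threshold.

The device of cutting a set into maximal intervals and comparing a cumulative sum at their endpoints is classical. We borrow it from F.~Riesz's rising sun lemma \cite{riesz32} and its discrete form in ergodic theory \cite{riesz45}. No result from these papers is needed below.

\section{The Problem}
\label{sec:problem}
Call $\alpha P_a[A]-P_0[A]$ the {\em surplus} of an event $A$. We want the event of stopping in a given round to have nonnegative surplus. \Minerva stops at tally $k$ when the tail beginning at $k$ has nonnegative surplus. The tally $k$ alone need not.

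\begin{example}[From \cite{athena}]
Let $\alpha=0.1$, $p=0.75$ and $n_1=50$. At $k=32$ the tail ratio is about $30$, so \Minerva stops. But $\sigma_1(32)\approx1.65<10$, so the event $K_1=32$ has negative surplus.
\end{example}

Tallies must therefore be grouped. The next example uses artificial distributions to show that a suitable grouping exists even if the tail ratio is not monotone.

\begin{example}[Grouping into runs]
\label{ex:runs}
Let $\alpha=0.1$ and let the tally $K$ be distributed as follows.
\[
\begin{array}{l|rrrrr}
k & 0 & 1 & 2 & 3 & 4\\ \hline
P_a[K=k] & 0.10 & 0.10 & 0.50 & 0.10 & 0.20\\
P_0[K=k] & 0.92 & 0.02 & 0.01 & 0.04 & 0.01\\
\text{surplus of } \{K\ge k\} & -0.90 & 0.01 & 0.02 & -0.02 & 0.01
\end{array}
\]
The audit stops on $\{1,2\}\cup\{4\}$, which is not a tail. The run $\{4\}$ is a tail that passed the test. The run $\{1,2\}$ is a tail that passed, with a tail that failed removed from it. Removing an event of negative surplus only helps: the run has surplus $0.01-(-0.02)=0.03$.
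\end{example}

\section{The \Athena Class of Audits}
\label{sec:audits}
Let $C_j$ be the event that the audit has not stopped before round $j$, and $E_j\subseteq C_j$ the event that it stops in round $j$. Thus $C_1$ is the sure event and $C_{j+1}=C_j\setminus E_j$.

\begin{definition}[\Athena and \Minerva \cite{athena}]
Let $0<\delta\le\infty$. A sample in $C_j$ with $K_j=k$ stops the \Athena audit in round $j$ if and only if
\begin{equation}
\label{eqn:rule}
\frac{P_a[C_j\cap\{K_j\ge k\}]}{P_0[C_j\cap\{K_j\ge k\}]}\ge\frac1\alpha
\qquad\text{and}\qquad
\sigma_j(k)\ge\frac1\delta .
\end{equation}
\Minerva is the case $\delta=\infty$, in which the second condition is vacuous.
\end{definition}
The denominator is positive because it includes the probability $2^{-n_j}$ of the sample in hand.

\section{Risk-Limiting Properties of the Audits}
\label{sec:theorems}

\subsection{An outline of the proofs}
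For the risk limit, we split the stopping tallies of a round into maximal runs. Each run has nonnegative surplus for the reason seen in Example \ref{ex:runs}, and we add over runs and rounds. For efficiency, we note that a tail beginning at a tally accepted by \Bravo contains only ballot sequences of nonnegative surplus.

\subsection{Notation}
Denote the surplus of an event, and that of a tail in round $j$, by
\[ \mu(A)=\alpha P_a[A]-P_0[A],\qquad D_j(k)=\mu(C_j\cap\{K_j\ge k\}). \]
Being a difference of finite measures, $\mu$ is countably additive. The second condition in (\ref{eqn:rule}) reads $k\ge c_j$ for a constant $c_j$, which is $0$ for \Minerva. We say that $k\in\{0,\dots,n_j\}$ {\em passes} in round $j$ if
\begin{equation}
\label{eqn:pass}
D_j(k)\ge0\qquad\text{and}\qquad k\ge c_j .
\end{equation}
This is (\ref{eqn:rule}) with the denominator cleared, so $E_j=C_j\cap\{K_j\text{ passes}\}$.

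\subsection{\Minerva and \Athena are risk-limiting}
\begin{theorem}
\label{thm:risk}
For every pre-determined round schedule and every $\delta$, \Minerva and \Athena satisfy
\[ P_0[\text{the audit stops}]\le\alpha\,P_a[\text{the audit stops}]\le\alpha . \]
\end{theorem}

\subsection{Efficiency}
\begin{theorem}
\label{thm:eff}
Let $\alpha\le\delta\le\infty$. A sample that reaches round $j$ and has $\sigma_j(K_j)\ge1/\alpha$ stops the audit in that round. Hence, on every ballot sequence, \Minerva and \Athena with $\delta\ge\alpha$ stop no later than end-of-round \Bravo with the same schedule.
\end{theorem}

\subsection{Extensions}
Theorems \ref{thm:risk} and \ref{thm:eff} together are the main result of \cite{athena}. The following statements are not needed for them.

\begin{corollary}[Other sampling models]
\label{cor:general}
Let $P_0,P_a$ be any two probability measures on a common space, $K_j$ any random variables with values in $\{0,\dots,n_j\}$, and $c_j$ any constants. The audit defined by (\ref{eqn:pass}) satisfies the inequalities of Theorem \ref{thm:risk}.
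\end{corollary}
This includes stratified sampling and sampling without replacement. The bound is for the particular null distribution $P_0$ used to compute the tails.

\begin{corollary}[\Providence; first proved in \cite{providence}]
\label{cor:prov}
In the model of Section \ref{sec:model}, let each round size instead be a function of the ballots already drawn. Suppose the audit stops when the likelihood ratio of the earlier ballots, multiplied by the binomial tail ratio of the new ballots, is at least $1/\alpha$. Then it is an $\alpha$-RLA.
\end{corollary}

\begin{corollary}[All incorrect outcomes]
\label{cor:all}
In the model of Section \ref{sec:model}, if the announced winner's true share is any $q\le\frac12$, then \Minerva and \Athena stop with probability at most $\alpha$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}
The risk limit of \Minerva and \Athena follows from the form of their stopping rule and the additivity of probability. The binomial model enters only in the comparison with \Bravo and in showing that a tie is the worst case. The same rule can therefore be used with other sampling designs without a new proof of the risk bound, though the worst incorrect outcome must still be identified for each design.

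\appendix
\section{Proofs}

\subsection{Proof of the risk-limiting property}
\label{app:risk}
\begin{proof}[Proof of Theorem \ref{thm:risk}]
Fix $j$, and let $\{u,u+1,\dots,v\}$ be a maximal run of consecutive passing tallies. Since $u$ passes, $D_j(u)\ge0$. If $v=n_j$, then $D_j(v+1)=\mu(\emptyset)=0$. Otherwise $v+1$ fails although $v+1>c_j$, so $D_j(v+1)<0$. In both cases
\[ \mu(C_j\cap\{u\le K_j\le v\})=D_j(u)-D_j(v+1)\ge0 . \]
Adding over the runs gives $\mu(E_j)\ge0$. The events $E_j$ are disjoint, and their union $E$ is the event that the audit stops. Hence $\mu(E)\ge0$, that is, $P_0[E]\le\alpha P_a[E]\le\alpha$.
\end{proof}

\subsection{Proof of the efficiency property}
\begin{proof}[Proof of Theorem \ref{thm:eff}]
A single sequence $x$ of $n_j$ ballots with tally $i$ has surplus
\begin{equation}
\label{eqn:single}
\mu(x)=\alpha p^i(1-p)^{n_j-i}-2^{-n_j}=2^{-n_j}\bigl(\alpha\sigma_j(i)-1\bigr).
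\end{equation}
The event $C_j$ depends only on ballots drawn before round $j$, so $D_j(k)$ is a sum of such terms, all with $i\ge k$. If $\sigma_j(k)\ge1/\alpha$, every term is nonnegative, and so $D_j(k)\ge0$. Also $\sigma_j(k)\ge1/\alpha\ge1/\delta$. Thus $k$ passes.
\end{proof}

\subsection{Proofs of the extensions}
\begin{proof}[Proof of Corollary \ref{cor:general}]
The proof of Theorem \ref{thm:risk} uses only (\ref{eqn:pass}) and the countable additivity of $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prov}]
Let $h$ be a finite ballot sequence, possibly empty, after which the audit begins a round. Let $C_h$ be the event that the sample starts with $h$, and $K_h$ the tally at the end of that round, whose size is determined by $h$. By independence of the draws, the product tested at tally $k$ equals
\[ P_a[C_h\cap\{K_h\ge k\}]\,\big/\,P_0[C_h\cap\{K_h\ge k\}] . \]
The argument of Appendix \ref{app:risk}, with $C_h,K_h,0$ in place of $C_j,K_j,c_j$, shows that the event of starting with $h$ and stopping in that round has nonnegative surplus. These countably many events partition the event that the audit stops, so it too has nonnegative surplus.
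\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Here we do need the threshold property of \cite{athena}, which (\ref{eqn:single}) gives directly. Suppose $k<n_j$ passes. If $\alpha\sigma_j(k)\ge1$, all terms of $D_j(k+1)$ are nonnegative. If not, $D_j(k+1)$ is obtained from $D_j(k)\ge0$ by deleting only negative terms. Either way $k+1$ passes.

Now use the standard coupling. Take independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, and let ballot $i$ be for the announced winner when $U_i\le q$. The sets of passing tallies do not depend on $q$, and the audit stops exactly when $K_j$ passes in round $j$ for some $j$. Raising $q$ to $\frac12$ lowers no $K_j$, so it preserves stopping. The probability of stopping is therefore at most its value under $H_0$, which is at most $\alpha$ by Theorem \ref{thm:risk}.
\end{proof}

\end{document}
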